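# OPTIMAL STAGED IMPORTANCE SAMPLING FOR SUMS OF REGULARLY VARYING INCREMENTS NEAR THE NAGAEV THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $S_n$ be a sum of $n$ iid random variables with mean zero, unit variance, a finite absolute moment of order above two, and a regularly varying right tail of index $\alpha>2$. Blanchet and Liu (2006) gave a state-dependent importance sampler for $P(S_n>b)$ that is strongly efficient for $b\ge cn^{1/2+\varepsilon}$. We determine how far this region can be extended by samplers that work in a fixed number $K$ of stages and consult the past only between stages. Strong efficiency throughout $b\ge\sqrt{\theta n\log n}$ is possible if $\theta>(\alpha-2)/(1-2^{-K})$ and impossible if $\theta<(\alpha-2)/(1-2^{-K})$. For every $K$ and every $\theta>0$ we also find the exact polynomial growth rate of the best relative second moment when $b^2\sim\theta n\log n$. Stages of doubling length attain it. The lower bound allows arbitrary sampling distributions and adaptively chosen stage lengths.

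## 1 INTRODUCTION

Our subject is the amount of state dependence that an importance sampler needs in order to estimate $P(S_n>b)$, where $S_n=X_1+\dots+X_n$ has heavy-tailed increments. For light tails, a single exponential tilt chosen in advance is logarithmically efficient. Such a tilt can fail for events that occur in two different ways (Glasserman and Wang 1997), and feedback repairs the failure (Dupuis and Wang 2004). For heavy tails, even the half-line event $\{S_n>b\}$ occurs in two ways: through one large increment, or through a Gaussian climb made of many small ones.

Assume that the increments have mean zero, unit variance, a finite absolute moment of order above two, and a regularly varying right tail of index $\alpha>2$. Put $\gamma=\alpha-2$. If $b^2\sim\theta n\log n$, the jump has probability $n^{-\gamma/2+o(1)}$ and the climb has probability $n^{-\theta/2+o(1)}$. They balance at the Nagaev threshold $\theta=\gamma$. Both terms appear in the change of measure of Blanchet and Liu (2006), but their efficiency theorem covers $b\ge cn^{1/2+\varepsilon}$, where the climb is negligible.

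We study the region they leave out. A *$K$-stage sampler* inspects the simulated path $K-1$ times and draws independent increments between inspections. Thus $K=1$ is state-independent sampling and $K=n$ is unrestricted. For fixed $K$ we prove the following.

1. If $b^2\sim\theta n\log n$ with $\theta>0$, the least relative second moment of a $K$-stage sampler is $n^{\Delta+o(1)}$, where
$$
\Delta=\Big(\sqrt{2^K\min(\theta,\gamma)}-\sqrt{(2^K-1)\max(\theta,\gamma)}\Big)_+^2 .\tag{1}
$$
The loss is polynomial exactly when $(1-2^{-K})\gamma<\theta<\gamma/(1-2^{-K})$.
2. The right end of this window is the frontier of strong efficiency. Bounded relative error over all $b\ge\sqrt{\theta n\log n}$ is attainable for $\theta$ above it and unattainable for $\theta$ below it.
3. Stage lengths proportional to $1,2,4,\dots,2^{K-1}$ are optimal. We also find the exponent of every other fixed schedule. Equal stages, for instance, move the frontier only to $\gamma(1+1/K)$.
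4. The exponent is unchanged if, between inspections, the sampler may react to the increments through a memory with at most $n^{1/2-\delta}$ states, for fixed $\delta>0$. In particular, noticing a large jump as soon as it occurs does not help.

At the Nagaev threshold no fixed number of stages is even logarithmically efficient. With $p=P(S_n>b)$, the best relative second moments there for $K=1,2,3$ are about $p^{-0.343}$, $p^{-0.144}$ and $p^{-0.067}$, whatever the value of $\alpha$.

Earlier work on this probability concentrates on larger levels. Dupuis, Leder and Wang (2007) introduced state-dependent mixtures for fixed $n$, and Blanchet and Liu (2008) used such mixtures for growing $n$. State dependence then turned out to be dispensable for $b>n^{1/2+\varepsilon}$. Murthy and Juneja (2012) obtained strong efficiency from one state-independent law, and Murthy, Juneja and Blanchet (2014) obtained vanishing relative error by splitting the event. The case $K=1$ of our result locates the point where one state-independent law stops being enough, namely $b^2\sim2(\alpha-2)n\log n$. The closest negative result we know is that of Bassamboo, Juneja and Zeevi (2007). It concerns a different event, level crossing within a regenerative cycle, and iid changes of measure.

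Our lower bounds concern the second moment of a likelihood ratio estimator. They do not apply to conditional Monte Carlo or to separate estimation of pieces of the event. Nor do they apply to a mixture of product laws weighted by the mixture density, whose one-step conditional laws respond to every increment.

The argument has three parts. We first solve a deterministic problem that identifies the exponent. We then turn its solution into an algorithm, following the subsolution method of Dupuis and Wang (2007). Finally, we show that every sampler has one stage too long to serve both the jump and the climb.

Section 2 defines the samplers and Section 3 treats the deterministic problem. Section 4 collects estimates on the scale $\sqrt{n\log n}$. Section 5 analyzes the algorithm, and Section 6 proves the lower bound.

## 2 ON STAGED IMPORTANCE SAMPLERS AND THEIR EFFICIENCY

Let $F$ be the law of an increment, $\overline F$ its right tail, $\mathcal F_k=\sigma(X_1,\dots,X_k)$ and $p_n(b)=P(S_n>b)$. A sampler $Q$ draws $X_i$ from a law with $F$-density $g_i$, which may depend on the earlier increments. We allow $\int g_i\,dF\le1$. Any missing mass represents a component singular to $F$, on which the estimator is zero. The product $q_k=g_1(X_1)\cdots g_k(X_k)$ is then a supermartingale under $P$.

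The estimator is $L=1\{S_n>b\}/q_n$. We require it to be unbiased, which means that $q_n>0$ holds $P$-a.s. on $\{S_n>b\}$. Its second moment and relative second moment are
$$
E^QL^2=E\big[1\{S_n>b\}/q_n\big],\qquad V(Q)=E^QL^2/p_n(b)^2\ge1 .
$$
*Strong efficiency* means that $V(Q)$ stays bounded. *Logarithmic efficiency* means that $V(Q)=p_n(b)^{-o(1)}$.

A *$K$-stage sampler* uses times $0=\tau_0\le\tau_1\le\dots\le\tau_K=n$. At time $\tau_{j-1}$ it chooses $\tau_j$ and the densities $g_i$, $\tau_{j-1}<i\le\tau_j$, as measurable functions of the entire past. These densities need not be equal or belong to any parametric family.

For the lower bound we allow a larger class. In a sampler *with $W$ memory states*, each stage is run by a controller with state $M_i\in\{1,\dots,W\}$. It draws $X_i$ from a density $g_{i,M_{i-1}}$ and sets $M_i=\phi_i(M_{i-1},X_i)$. The length of the stage, the initial state, the maps $\phi_i$ and the densities $g_{i,m}$ are all chosen at the start of the stage from the entire past. Unless memory is mentioned, $W=1$.

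A *schedule* is a fixed sequence $0=t_0<\dots<t_K=1$, and a sampler follows it if $\tau_j=\lfloor nt_j\rfloor$. The *excess* of the schedule is
$$
H=\max_{1\le j\le K}(t_j-2t_{j-1})\in(0,1].
$$
This is the largest amount by which a stage is longer than all its predecessors together. Since
$$
\sum_{j=1}^K2^{K-j}(t_j-2t_{j-1})=1,\tag{2}
$$
we have $H\ge1/(2^K-1)$, with equality only for the doubling schedule $t_j=(2^j-1)/(2^K-1)$. Equal stages have $H=1/K$.

## 3 ON THE OPTIMAL EXPONENT OF A SCHEDULE

Fix $\gamma>0$ and $H\in(0,1]$, and put
$$
a=\sqrt{\gamma(1+H)},\qquad \rho=\sqrt{\gamma/(1+H)},
$$
so that $a=\rho(1+H)$ and $\gamma=\rho^2(1+H)$. Think of $t$ as the elapsed fraction of the horizon, and of $x$ as the remaining distance in units of $\sqrt{n\log n}$. For $0\le t\le1$ define
$$
U(t,x)=\begin{cases}
0,&x\le0,\\
x^2/(1-t),&0<x\le\rho(1-t),\\
\gamma-(a-x)^2/(H+t),&\rho(1-t)<x\le a,\\
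\gamma,&x>a.
\end{cases}
$$
This function is continuous and nondecreasing in $x$. It rounds off the corner of $\min\{\gamma,x_+^2/(1-t)\}$, the decay exponent of the squared probability, in the manner of Lasry and Lions (1986). For $t<1$ it is continuously differentiable in $x$, and
$$
\lambda(t,x):=\tfrac12\partial_xU(t,x)=\Big(\min\Big\{\frac{x}{1-t},\frac{a-x}{H+t}\Big\}\Big)_+\in[0,\rho].
$$
Expanding the square shows that the rounding costs
$$
\Delta_H(\theta):=\min(\theta,\gamma)-U(0,\sqrt\theta)
=\frac1H\Big(\sqrt{(1+H)\min(\theta,\gamma)}-\sqrt{\max(\theta,\gamma)}\Big)_+^2.\tag{3}
$$
This is positive exactly when $\rho<\sqrt\theta<a$. For $H=1/(2^K-1)$ it equals (1).

Now take a schedule with excess $H$, write $h_j=t_j-t_{j-1}$, and fix $z>0$. For stage displacements $y\in\mathbb R^K$ define
$$
x_j=z-y_1-\dots-y_j,\qquad \lambda_j(y)=\lambda(t_{j-1},x_{j-1}),
$$
$$
J(y)=\sum_{j=1}^K\Big[\frac{(y_j+\lambda_jh_j)^2}{2h_j}-\lambda_j^2h_j\Big].
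$$
In Section 5, $J$ will control the contribution of paths with these displacements to the second moment. It is continuous, and it tends to infinity with $\|y\|_1$ because the $\lambda_j$ are bounded.

**Lemma 1** *For all $y\in\mathbb R^K$,*
$$
J(y)\ge U(0,z)-U(1,x_K).
$$
*The inequality is strict if $z>a$ and $y\ne0$.*

**Proof.** Consider stage $j$ and abbreviate $t=t_{j-1}$, $t'=t_j$, $h=h_j$, $x=x_{j-1}$, $\lambda=\lambda_j$. Put $x'=x-\lambda h$.

In the second region of the definition of $U$ we have $x=\lambda(1-t)$ and $x'=\lambda(1-t')$. In the third we have $x=a-\lambda(H+t)$ and $x'=a-\lambda(H+t')$. In the other two, $\lambda=0$ and $x'=x$. In every case
$$
U(t',x')=U(t,x)-\lambda^2h,
$$
and $2\lambda$ lies between the one-sided derivatives of $U(t',\cdot)$ at $x'$. These derivatives differ only for $t'=1$ and $x'=0$, where they are $0$ and $2\rho$.

The function $s\mapsto U(t',s)+s^2/(H+t')$ has nondecreasing derivative and so is convex. With $d=y_j-\lambda h$ we have $x_j=x'-d$, and hence
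$$
U(t',x_j)\ge U(t,x)-\lambda^2h-2\lambda d-\frac{d^2}{H+t'}.
$$
The $j$th term of $J$ equals $\lambda^2h+2\lambda d+d^2/(2h)$. The definition of the excess gives $2h\le H+t'$, so this term is at least $U(t_{j-1},x_{j-1})-U(t_j,x_j)$. Summing over $j$ proves the inequality.

Now let $z>a$ and let $j$ be the first index with $y_j\ne0$. Then $x_{j-1}=z$ and $\lambda_j=0$. The same convexity, used at the point $a$, gives
$$
\gamma-U(t_j,z-y_j)\le\frac{(y_j-(z-a))_+^2}{H+t_j}<\frac{y_j^2}{2h_j}.
$$
So the inequality for stage $j$ is strict. ■

## 4 DEVIATIONS OF ORDER $\sqrt{n\log n}$

From now on the increments satisfy:

i) $\overline F(xt)/\overline F(t)\to x^{-\alpha}$ as $t\to\infty$ for every $x>0$, where $\alpha>2$.

ii) $EX=0$, $EX^2=1$ and $E|X|^{2+\eta}<\infty$ for some $\eta>0$.

No density is required. We write
$$
\gamma=\alpha-2,\quad \ell=\log n,\quad \sigma=\sqrt{n\ell},\quad \beta=\sqrt{\ell/n},\quad \kappa=\sqrt n/\ell,
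$$
and $\overline\Phi$ for the standard normal tail. The following result goes back to A. V. Nagaev; see S. V. Nagaev (1979, Theorem 1.9) and Rozovskii (1989).

**Theorem 1** *Under i) and ii), uniformly over $b\ge\sqrt n$ as $n\to\infty$,*
$$
p_n(b)=\big[n\overline F(b)+\overline\Phi(b/\sqrt n)\big](1+o(1)).
$$

Regular variation gives $n\overline F(y)=n^{-\gamma/2+o(1)}$ whenever $y=n^{1/2+o(1)}$. Consequently, for fixed $c,C>0$ and uniformly over $cn\le m\le n$ and $|x|\le C$,
$$
p_m(x\sigma)^2=n^{-\min\{\gamma,\;nx_+^2/m\}+o(1)}.\tag{4}
$$
When $x\sigma<\sqrt m$ this holds because the probability is bounded away from zero and $nx_+^2/m\le1/\ell$.

Exponential tilts are unavailable, so we use linear ones:
$$
\xi(x)=x1\{|x|\le\ell\}-E[X;|X|\le\ell],\qquad r_\lambda(x)=1+\lambda\beta\xi(x).
$$
We have $E\xi(X)=0$ and $|\xi|\le\ell+1$. For bounded $\lambda$ and large $n$, the function $r_\lambda$ is therefore an $F$-density uniformly close to one. We also put
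$$
\hat X=X1\{|X|\le\kappa\},\qquad \psi(\lambda,u)=\lambda^2-\lambda u+u^2/2\ge0.
$$

**Proposition 1** *Assume ii) and fix $C<\infty$.*

*(a) Uniformly over $|\lambda|,|u|\le C$,*
$$
E\big[e^{u\beta\hat X}/r_\lambda(X)\big]=1+\beta^2\big(\psi(\lambda,u)+o(1)\big).
$$

*(b) Let $(v_i)$ and $(\lambda_i)$ be predictable sequences bounded in absolute value by $C$. Let $R$ be the law under which $X_i$ has conditional density $r_{v_i}$. Then*
$$
\max_{k\le n}\Big|\frac{S_k}{\sigma}-\frac1n\sum_{i\le k}v_i\Big|
\quad\text{and}\quad
\max_{k\le n}\Big|\frac1\ell\sum_{i\le k}\log r_{\lambda_i}(X_i)-\frac1n\sum_{i\le k}\Big(\lambda_iv_i-\frac{\lambda_i^2}{2}\Big)\Big|
$$
*tend to zero in $R$-probability, uniformly over such sequences.*

**Proof.** Both $\xi=\xi(X)$ and $\hat X$ converge to $X$ in $L^2$, and both $\beta\xi$ and $\beta\hat X$ tend to zero uniformly. The variable in (a) equals
$$
1+\beta(u\hat X-\lambda\xi)+\beta^2\big(u^2\hat X^2/2-u\lambda\hat X\xi+\lambda^2\xi^2\big)+o(\beta^2)(\hat X^2+\xi^2).
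$$
Since $E\xi=0$ and $|E\hat X|=O(\kappa^{-1-\eta})=o(\beta)$, part (a) follows.

Under $R$, the conditional mean of $X_i$ is $\beta(v_i+o(1))$, and its conditional second moment is $O(1)$. For $\log r_{\lambda_i}(X_i)$ these quantities are $\beta^2(\lambda_iv_i-\lambda_i^2/2+o(1))$ and $O(\beta^2)$. We have $\beta/\sigma=\beta^2/\ell=1/n$, and after normalization both martingale parts have variance $O(1/\ell)$. Doob's inequality gives (b). ■

## 5 A STAGED ALGORITHM AND ITS EFFICIENCY

The algorithm applies the tilt of Section 3 to the truncated sum. Independently of the state, it also proposes large jumps at rate $2/n$.

**Algorithm 1**

Given a schedule with excess $H$, a level $b$ and a parameter $z>0$, set $x=z$ and $L=1$. For $j=1,\dots,K$ perform the following two steps.

STEP 1. Put $\lambda=\lambda(t_{j-1},x)$. Draw the increments $X_i$, $\lfloor nt_{j-1}\rfloor<i\le\lfloor nt_j\rfloor$, independently from the $F$-density
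$$
g(s)=\Big(1-\frac2n\Big)r_\lambda(s)+\frac{1\{s>\kappa\}}{n\overline F(\kappa)}+\frac{1\{s>b/2\}}{n\overline F(b/2)}.
$$

STEP 2. With $i$ ranging over this stage, update
$$
L\longleftarrow L\Big/\prod_ig(X_i),\qquad x\longleftarrow x-\sigma^{-1}\sum_i\hat X_i .
$$

After the last stage, RETURN $L\cdot1\{S_n>b\}$.

We classify paths by the set $I=\{i:X_i>\kappa\}$. For a fixed $I\subset\{1,\dots,n\}$, let $Y^I_j$ be the sum of $\hat X_i/\sigma$ over the indices $i\notin I$ of stage $j$. Writing $j(i)$ for the stage containing $i$, define a measure on $\mathbb R^K$ by
$$
\nu_I(\Gamma)=E\Big[\prod_{i\notin I}\frac1{r_{\lambda_{j(i)}(Y^I)}(X_i)};\ Y^I\in\Gamma\Big].
$$
On paths with jump set $I$, the algorithm uses the tilts $\lambda_j(Y^I)$, and
$$
S_n\le\sigma\sum_jY_j^I+\sum_{i\in I}X_i.
$$
Each $i\in I$ has weight $1/g(X_i)\le n\overline F(\kappa)$, and $(1-2/n)^{-n}\le16$ for $n\ge4$. By independence, these paths contribute at most $16\,(n\overline F(\kappa)^2)^{|I|}\nu_I(\mathbb R^K)$ to the second moment. Put
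$$
\omega=(n\overline F(\kappa))^2=n^{-\gamma+o(1)}.
$$
Summing over $I$, and keeping the constraint $S_n>b$ when $I$ is empty, we obtain
$$
E^QL^2\le16\,\nu_\emptyset\Big(\sum_jy_j\ge b/\sigma\Big)+16\,(e^\omega-1)\max_I\nu_I(\mathbb R^K).\tag{5}
$$
The next lemma bounds these measures. Its proof is at the end of the section.

**Lemma 2** *If $\Gamma\subset\mathbb R^K$ is closed and $c<\inf_\Gamma J$, then $\max_I\nu_I(\Gamma)\le n^{-c}$ for all large $n$.*

**Theorem 2** *Assume i) and ii), and fix $\theta>0$ and a schedule with excess $H$.*

*(a) If $b^2\sim\theta n\log n$ with $b>0$, then Algorithm 1 with $z=\sqrt\theta$ has $V(Q)\le n^{\Delta_H(\theta)+o(1)}$.*

*(b) If $\theta>\gamma(1+H)$, there are samplers $Q_{n,b}$ following the schedule such that*
$$
\limsup_{n\to\infty}\ \sup_{b\ge\sqrt{\theta n\log n}}V(Q_{n,b})<\infty .
$$

**Proof.** (a) Fix $\epsilon>0$, so that $b/\sigma\ge z-\epsilon$ eventually. By Lemma 1,
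$$
J\ge U(0,z)-U(1,\epsilon)\ \text{ on }\Big\{\sum_jy_j\ge z-\epsilon\Big\},\qquad J\ge U(0,z)-\gamma\ \text{ on }\mathbb R^K.
$$
Apply Lemma 2 to both terms of (5) and let $\epsilon\downarrow0$. This gives $E^QL^2\le n^{-U(0,z)+o(1)}$, and the claim follows from (3) and (4).

(b) Now $z=\sqrt\theta>a$, so $U(0,z)=\gamma$. Put $\epsilon_0=\min(z-a,z/2)$. The function $J$ attains its infimum on every nonempty closed set. The strict part of Lemma 1 therefore provides $c\in(0,\gamma)$ with
$$
\inf\Big\{J(y):\sum_jy_j\ge z\Big\}>\gamma+c,\qquad \inf\{J(y):\|y\|_1\ge\epsilon_0\}>c .
$$
All tilts vanish on $\{\|y\|_1<\epsilon_0\}$, so this set has $\nu_I$-measure at most one. By Lemma 2, $\max_I\nu_I(\mathbb R^K)\le2$ for large $n$.

Let $\delta=c/(4\alpha)$, and use Algorithm 1 for $z\sigma\le b\le n^{1/2+\delta}$. The measures $\nu_I$ do not depend on $b$. Apart from the factor 16, the contributions to $E^QL^2$ are bounded as follows.

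- Paths with $I=\emptyset$ contribute at most $n^{-\gamma-c}$.
- Paths with $|I|\ge2$ contribute at most $2(e^\omega-1-\omega)=n^{-2\gamma+o(1)}$.
- Paths with $I=\{i\}$ and $X_i\le b/2$ need $\sum_jY^I_j\ge z/2$ to exceed $b$. Together they contribute at most $\omega n^{-c}$.
- Paths with $I=\{i\}$ and $X_i>b/2$ have $1/g(X_i)\le n\overline F(b/2)$. Together they contribute at most $2(n\overline F(b/2))^2$.

By Theorem 1, uniformly in this range,
$$
p_n(b)^2\ge\tfrac14(n\overline F(b))^2\ge n^{-\gamma-c/2+o(1)}.
$$
The first three contributions are thus $o(p_n(b)^2)$. The fourth is $O(p_n(b)^2)$ by regular variation.

The range $b>n^{1/2+\delta}$ is the one treated in earlier work, and we include a short argument for completeness. Draw all increments independently from the density
$$
1-\frac1n+\frac{1\{s>\epsilon b\}}{n\overline F(\epsilon b)} .
$$
Then $1/q_n\le4$ always, and $1/q_n\le4n\overline F(\epsilon b)$ if some increment exceeds $\epsilon b$. Bennett's (1962) inequality implies that a sum of $n$ independent variables, each at most $y$, with nonpositive means and second moments at most one, exceeds $b$ with probability at most $(en/(by))^{b/y}$. Applying it to $\min(X_i,\epsilon b)$ yields
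$$
E^QL^2\le4(n\overline F(\epsilon b))^2+4\Big(\frac{en}{\epsilon b^2}\Big)^{1/\epsilon}.
$$
Here $n/b^2\le b^{-4\delta/(1+2\delta)}$. For a small fixed $\epsilon$ the last term is therefore $O(b^{-2\alpha-1})$, and both terms are $O(p_n(b)^2)$. ■

**Proof of Lemma 2.** For $u\in\mathbb R^K$ define the continuous function
$$
f_u(y)=\sum_{j=1}^K\big[u_jy_j-h_j\psi(\lambda_j(y),u_j)\big].
$$
Maximizing at $u_j=y_j/h_j+\lambda_j(y)$ shows that $J=\sup_uf_u$.

Fix $u$. The tilt $\lambda_j$ is determined by the earlier stages, stage $j$ has at most $nh_j+1$ indices outside $I$, and $\psi\ge0$. Since $\ell/\sigma=\beta$, conditioning stage by stage and using Proposition 1(a) gives
$$
\int n^{f_u(y)}\,\nu_I(dy)\le n^{o(1)}
$$
uniformly in $I$. Choose $c'$ with $c<c'<\inf_\Gamma J$. Then $\nu_I(f_u>c')\le n^{-c'+o(1)}$.

The open sets $\{f_u>c'\}$ cover $\Gamma$. Because the tilts are bounded, the $2K$ sets for which $u$ is a signed coordinate vector cover the complement of a ball. By compactness, finitely many of the sets cover $\Gamma$, and the lemma follows. ■

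## 6 THE MATCHING LOWER BOUND

The lower bound rests on one property of a stage. Compared with a given tilt $\mu$, it cannot substantially favor both a smaller drift and a larger one. Write $P_w$ and $E_w$ for probability and expectation when the increments are iid with density $r_w$.

**Lemma 3** *Fix $0<\mu<v$ and $\delta,\epsilon>0$. There is $c>0$ such that the following holds for all large $n$. Let $q$ be the joint density of a single stage of length $k\le n$ with $W\le n^{1/2-\delta}$ memory states. Then for at least one $w\in\{-\mu,v\}$,*
$$
P_w\Big(q(X_1,\dots,X_k)\le n^\epsilon\prod_{i\le k}r_\mu(X_i)\Big)\ge c .
$$

We prove this last. The proof selects $w$ by an explicit rule, so the choice is measurable when the stage depends on the past.

**Theorem 3** *Assume i) and ii). Fix $\theta,\delta>0$ and $H_0\in(0,1]$, and let $b>0$ satisfy $b^2\sim\theta n\log n$. Consider samplers with any number of stages and $W\le n^{1/2-\delta}$ memory states such that, on every path, some stage satisfies*
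$$
\tau_j-2\tau_{j-1}\ge H_0n-1 .\tag{6}
$$
*Uniformly over these samplers, $V(Q)\ge n^{\Delta_{H_0}(\theta)-o(1)}$.*

**Proof.** Since $V(Q)\ge1$, we may assume $\Delta_{H_0}(\theta)>0$. By continuity it suffices to prove the bound with $\Delta_H(\theta)$ for each $H<H_0$ with $\Delta_H(\theta)>0$. Define $a$, $\rho$ and $U$ from this $H$, so that $z=\sqrt\theta$ lies in $(\rho,a)$. Put
$$
\mu=(a-z)/H\in(0,\rho),\qquad v=2\rho-\mu>\mu .
$$
Then $U(0,z)=\gamma-\mu^2H$.

Let $\tau$ be the starting time of the first stage that satisfies (6). It is a stopping time, because the length of a stage is known when the stage starts. Put $\tau'=2\tau+\lceil Hn\rceil$. For large $n$ the interval $(\tau,\tau']$ lies within that stage, and
$$
n-\tau'\ge(H_0-H)n/2 .
$$

We test the sampler against the following law $R$. Up to time $\tau$ the increments have density $r_\mu$. On $(\tau,\tau']$ they have density $r_w$, where $w\in\{-\mu,v\}$ is chosen at time $\tau$ by applying Lemma 3 to this part of the stage. After $\tau'$ they have law $F$. Let
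$$
D=\frac{dR}{dP},\qquad \Lambda_k=\prod_{i\le k}r_\mu(X_i).
$$
Since $E^R[q_\tau/\Lambda_\tau]=Eq_\tau\le1$, Markov's inequality and Lemma 3 give
$$
R\big(q_{\tau'}\le n^{2\epsilon}\Lambda_{\tau'}\big)\ge c-n^{-\epsilon}.\tag{7}
$$
The conditional Cauchy–Schwarz inequality and the bound $E[q_n\mid\mathcal F_{\tau'}]\le q_{\tau'}$ give
$$
E^QL^2\ge E\Big[\frac{p_{n-\tau'}(b-S_{\tau'})^2}{q_{\tau'}}\Big]
=E^R\Big[\frac{p_{n-\tau'}(b-S_{\tau'})^2}{q_{\tau'}D}\Big].\tag{8}
$$

Write $t=\tau/n$, $h=H+t$ and $s=1-t-h=1+H-2h$. Up to $O(1/n)$, the interval $(\tau,\tau']$ occupies a fraction $h$ of the horizon, and a fraction $s$ remains after it. By Proposition 1(b), outside an event of $R$-probability $o(1)$,
$$
\frac{\log(\Lambda_{\tau'}D)}{\ell}
=\mu^2t+h\Big(\mu w-\frac{\mu^2}2+\frac{w^2}2\Big)+o(1)
=-\mu^2H+\frac{h(w+\mu)^2}{2}+o(1)
$$
and
$$
(b-S_{\tau'})/\sigma=z-\mu t-wh+o(1).
$$

If $w=-\mu$, we complete the path with a jump. We have $\Lambda_{\tau'}D=n^{-\mu^2H+o(1)}$. The remaining distance is $O(\sigma)$, so by (4) the numerator in (8) is at least $n^{-\gamma-o(1)}$.

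If $w=v$, we complete the path with a climb. We have $\Lambda_{\tau'}D=n^{-\mu^2H+2h\rho^2+o(1)}$ and
$$
z-\mu t-vh=a-2\rho h=\rho s .
$$
By (4) the numerator in (8) is at least $n^{-\rho^2s-o(1)}$. Moreover, $\rho^2s+2h\rho^2=\rho^2(1+H)=\gamma$.

In both cases, therefore,
$$
\frac{p_{n-\tau'}(b-S_{\tau'})^2}{\Lambda_{\tau'}D}\ge n^{-\gamma+\mu^2H-o(1)}.
$$
Together with (7) and (8), this shows that $E^QL^2\ge n^{-U(0,z)-2\epsilon-o(1)}$, with all error terms uniform over the samplers. Let $\epsilon\downarrow0$ and apply (3) and (4). ■

The results announced in the introduction now follow.

**Corollary 1** *Assume i) and ii), and fix $K\ge1$ and $\theta>0$. Let $V^*(n,b)$ be the infimum of $V(Q)$ over one of these classes:*

- *all $K$-stage samplers, in which case put $H=1/(2^K-1)$;*
- *all samplers following a given schedule, in which case let $H$ be its excess.*

*If $b>0$ and $b^2\sim\theta n\log n$, then*
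$$
V^*(n,b)=n^{\Delta_H(\theta)+o(1)}.
$$
*The supremum of $V^*(n,b)$ over $b\ge\sqrt{\theta n\log n}$ stays bounded as $n\to\infty$ if $\theta>\gamma(1+H)$. It grows at least like a positive power of $n$ if $\theta<\gamma(1+H)$. All these statements remain true if $n^{1/2-\delta}$ memory states are allowed, for fixed $\delta\in(0,1/2)$.*

**Proof.** Identity (2) applies pathwise to $\tau_j/n$, so every $K$-stage sampler satisfies (6) with $H_0=1/(2^K-1)$. A sampler following a schedule satisfies (6) with $H_0$ equal to its excess. Theorem 3 gives the lower bound on the exponent. Theorem 2 gives the upper bounds, using the doubling schedule for the first class.

If $\theta<\gamma(1+H)$, choose $\theta'$ with $\max(\theta,\gamma)<\theta'<\gamma(1+H)$. The level $\sqrt{\theta'n\log n}$ is included in the supremum, and $\Delta_H(\theta')>0$. ■

At $\theta=\gamma(1+H)$, and at levels with $\theta\le\gamma/(1+H)$, we obtain logarithmic efficiency. We do not decide whether strong efficiency is possible at those levels.

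It remains to prove Lemma 3. The case without memory is short. For the general case we need the fact that a small memory cannot distinguish nearby tilts. This is a form of the coin problem, whose cube-root threshold was found by Braverman, Garg and Zamir (2021). We derive the estimate we need by the argument with second moment and spread that Paterson et al. (2009) used for the overhang problem.

**Proof of Lemma 3.** With $s=2\mu/(v+\mu)\in(0,1)$, linearity of the tilts gives
$$
r_\mu=s\,r_v+(1-s)\,r_{-\mu}.\tag{9}
$$

Suppose first that $W=1$, and let $\bar g$ be the average of the $k$ densities of the stage. By (9), at least one $w\in\{-\mu,v\}$ has $\int\bar g\,r_w/r_\mu\,dF\le1$; take $v$ if both do. The arithmetic–geometric mean inequality gives
$$
E_w[q/\Lambda_k]=\prod_{i\le k}\int g_i\frac{r_w}{r_\mu}\,dF\le1,
$$
and Markov's inequality finishes the proof.

For general $W$, we first show that
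$$
\max_{j\le k}\ \max_{\Gamma\subset\{1,\dots,W\}}\big|P_v(M_j\in\Gamma)-P_{-\mu}(M_j\in\Gamma)\big|=o(1)\tag{10}
$$
uniformly over controllers. Fix $j$, $\Gamma$ and $\lambda\in[-\mu,v]$. The martingale $f_i=P_\lambda(M_j\in\Gamma\mid\mathcal F_i)$ takes values in $[0,1]$, and $f_i$ is a function of $M_i$ for $i\le j$. For $0\le i<j$ let
$$
\pi_{i,m}=P_\lambda(M_i=m),\qquad d_{i,m}=E_\lambda\big[\,|f_{i+1}-f_i|\ \big|\ M_i=m\big],
$$
with $d_{i,m}=0$ if $\pi_{i,m}=0$. Orthogonality of martingale increments gives $\sum\pi_{i,m}d_{i,m}^2\le1$.

Let $(f',M')$ be an independent copy. Then $|f_i-f_i'|$ is a submartingale in $[0,1]$. On $\{M_i=M_i'=m\}$ it equals zero, and by Jensen's inequality its expected increment is at least $d_{i,m}$. Hence $\sum\pi_{i,m}^2d_{i,m}\le1$. There are at most $nW$ pairs $(i,m)$, so Hölder's inequality yields
$$
\sum\pi_{i,m}d_{i,m}=\sum(\pi_{i,m}d_{i,m}^2)^{1/3}(\pi_{i,m}^2d_{i,m})^{1/3}\le(nW)^{1/3}.
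$$
The score $\beta\xi(X_i)/r_\lambda(X_i)$ is centered under $P_\lambda$ and bounded by $2\beta(\ell+1)$. Therefore
$$
\Big|\frac{d}{d\lambda}P_\lambda(M_j\in\Gamma)\Big|
=\Big|\sum_{i\le j}E_\lambda\Big[(f_i-f_{i-1})\frac{\beta\xi(X_i)}{r_\lambda(X_i)}\Big]\Big|
\le2\beta(\ell+1)(nW)^{1/3}\le n^{-\delta/3+o(1)}.
$$
Integrating over $\lambda$ proves (10).

Next, for $g\ge0$ with $\int g\,dF\le1$, put
$$
\zeta=\sqrt{g/r_\mu}-1,\qquad c_w(g)=\int\zeta r_w\,dF .
$$
From $\int(1+\zeta)^2r_\mu\,dF\le1$ we get $\int\zeta r_\mu\,dF\le-\frac12\int\zeta^2r_\mu\,dF$. By (9), it follows that $s\,c_v(g)+(1-s)c_{-\mu}(g)\le0$. Completing the square also gives, for $w\in\{-\mu,v\}$,
$$
c_w(g)\le\int\Big[\zeta(r_w-r_\mu)-\frac{\zeta^2r_\mu}2\Big]dF\le\int\frac{(r_w-r_\mu)^2}{2r_\mu}\,dF\le B\beta^2,
$$
where $B$ depends only on $\mu$ and $v$. The number $\chi(g)=\max\{s\,c_v(g),-B\beta^2\}$ thus satisfies
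$$
|\chi(g)|\le B\beta^2,\qquad c_v(g)\le\frac{\chi(g)}s,\qquad c_{-\mu}(g)\le-\frac{\chi(g)}{1-s}.
$$
Define
$$
Z=\sum_{i\le k}\chi(g_{i,M_{i-1}}),\qquad Z_v=\frac Zs,\qquad Z_{-\mu}=-\frac Z{1-s}.
$$
Then $|Z_w|\le B'\ell$ for a constant $B'$. Successive conditioning and the inequality $1+x\le e^x$ show that
$$
E_w\big[\sqrt{q/\Lambda_k}\;e^{-Z_w}\big]\le1,\qquad w\in\{-\mu,v\}.\tag{11}
$$

By (10), $E_vZ-E_{-\mu}Z=o(\ell)$. Choose $w=v$ if $E_vZ\le0$, and $w=-\mu$ otherwise. In either case $E_wZ_w\le o(\ell)$. Markov's inequality for the nonnegative variable $Z_w+B'\ell$ gives
$$
P_w(Z_w>\epsilon\ell/4)\le\frac{B'+o(1)}{B'+\epsilon/4}\le1-2c
$$
for some $c>0$ and all large $n$. By (11), $\sqrt{q/\Lambda_k}\le n^{\epsilon/4}e^{Z_w}$ except with probability at most $n^{-\epsilon/4}$. Hence $q\le n^\epsilon\Lambda_k$ with $P_w$-probability at least $c$. ■
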